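# Mixtures-of-Experts for Exponential Family Regression without Global Maximization: Rates and Efficiency at EM Fixed Points and Local Maxima

Claude

*Autonomous unpublished manuscript*

## Abstract

The consistency theory of hierarchical mixtures-of-experts (HME) concerns the global maximizer of the likelihood, whereas the EM algorithm finds only stationary points. We give guarantees for these points when the response is normal, Poisson or binomial with mean $\psi(h(x))$, and $h$ belongs to the Sobolev class $W_2^\infty$ over $[0,1]^s$. For any tree of logistic gates with $m$ experts, every EM fixed point has Kullback-Leibler error $O(D+m\log^2n/n)$, where $D$ measures how widely the gates spread each expert. For the localized logistic gate trained by joint likelihood, no assumption on the fitted gates is needed. With polynomially many experts, and at least $n^{s/(s+4)+\epsilon}$ of them, *every local maximum* attains the minimax rate $n^{-4/(s+4)}$ up to logarithms. For $s\le3$ it also estimates smooth linear functionals efficiently. EM with a step for leaving saddle points reaches a fit with these properties from every starting value, in polynomially many iterations.

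## 1 Introduction

Mixtures-of-experts [Jacobs, Jordan, Nowlan and Hinton (1991)] and their hierarchical version [Jordan and Jacobs (1994)] combine generalized linear models through weights that depend on the predictor. Jiang and Tanner (1998, 1999) showed that $m$ experts approximate a smooth exponential family regression at the rate $m^{-4/s}$ in Kullback-Leibler (KL) divergence, and that maximum likelihood is consistent. Mendes and Jiang (2012) obtained the estimation rate $(\log n/n)^{4/(s+4)}$, and removed the logarithm under uniqueness assumptions.

Jiang and Tanner give two reasons for preferring likelihood to least squares: it is efficient, and it can be computed by EM. The available theory does not connect these reasons. The results above assume a global maximizer. So do the asymptotic normality results of Jiang and Tanner (2000), and the general theory of efficient sieve estimation [Shen (1997)] requires a nearly global one. EM need not find such a point. For normal mixtures, local maxima can be arbitrarily bad [Jin, Zhang, Balakrishnan, Wainwright and Jordan (2016)].

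Recovery guarantees for EM mostly assume that the truth is itself a finite mixture. They are local [Jordan and Xu (1995), Fruytier, Mokhtari and Sanghavi (2024)], or initialize the experts by another method [Makkuva, Viswanath, Kannan and Oh (2019), Candocia, Varma and Davenport (2026)], or require well-separated components [Zhou, Xu, Fazel and Du (2025)]. Here the truth is an arbitrary smooth regression, and the number of experts grows with the sample size. The experts may overlap heavily.

Our argument has two parts. The first uses the special feature of Jiang and Tanner's setting: at each $x$, the truth is a *single* member of the expert family. Moving every expert mean toward the true mean then amounts to running a Markov process that preserves the true law, and a Poincaré inequality bounds the resulting gain in likelihood from below. For a normal mixture fitted to one normal distribution, without predictors, this direction was exploited by Chen, Song, Xi and Zhang (2024) and Xu, Fazel and Du (2024). These are the closest earlier results. We extend the idea to count and binary responses, to targets outside the model, and to finite samples.

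The second part shows that the gates of a local maximum resolve the whole predictor space. It starts from the classical criterion that a crowded component is unstable when its data are more dispersed than its kernel [Rose, Gurewitz and Fox (1990)]. A balance of forces then carries this local information across all scales.

## 2 Notation and Definitions

### 2.1 The Family of Target Functions

Let $\kappa$ be a probability measure on $\Omega=[0,1]^s$. Let
$$\pi(h,y)=\exp\{hy-b(h)\}$$
be the density, with respect to a base measure $\lambda$, of one of three families:

- normal, with $b(h)=h^2/2$;
- Poisson, with $b(h)=e^h$;
- binomial, with $b(h)=N\log(1+e^h)$. We call $N=1$ the Bernoulli case.

Put $\psi=b'$. The target density is $\varphi(x,y)=\pi(h(x),y)$, with mean $\mu=\psi(h)$. As in Jiang and Tanner (1998), $h\in W_2^\infty$ means that $h\in C^2(\Omega)$ and $\sum_{|k|\le2}\|D^kh\|_\infty\le1$.

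The pairs $(X_i,Y_i)$, $i\le n$, are i.i.d. with law $P=\varphi\,d\kappa\,d\lambda$. Their empirical measure is $P_n$. We write $PT=\int T\,dP$ and $L=\log n$.

### 2.2 The Family of HME Models

A structure is a rooted tree with $m$ leaves in which every internal node has at least two children. Each internal node chooses a child with probabilities proportional to exponentials of affine functions of $x$. The gate $g_J(x)$ is the probability of reaching leaf $J$. The expert at that leaf is an element $h_J$ of
$$\mathcal H=\{a:\ a\text{ affine},\ \sup_\Omega|a|\le B\},$$
where $B\ge6$ is fixed. With $\theta$ denoting all the parameters, put
$$f=f_\theta=\sum_Jg_J\,\pi(h_J,y),\qquad \mu_J=\psi(h_J),\qquad \mu_\theta=\sum_Jg_J\mu_J,\qquad \tau_J=\frac{g_J\,\pi(h_J,y)}{f}.$$

The *localized gate* with bandwidth $\sigma$ and centers $c_J\in\mathbb R^s$ is
$$g_J=\frac{e^{-|z_J|^2/2}}{S},\qquad z_J=\frac{x-c_J}{\sigma},\qquad S(x)=\sum_Je^{-|z_J|^2/2}.\tag{1}$$
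The term $|x|^2$ cancels, so this is a one-layer logistic gate.

### 2.3 Method of Fitting

A general HME is fitted by EM applied to $\mathcal L_n=P_n\log f$. Holding $\tau_J$ fixed, one step maximizes $P_n[\tau_J\log\pi(h_J,y)]$ over $h_J\in\mathcal H$, and $P_n\sum_J\tau_J\log g_J$ over the allowed gates.

The localized model is fitted by the joint log-likelihood
$$\tilde{\mathcal L}_n=P_n\log(Sf)=\mathcal L_n+P_n\log S.$$
This is the method of Xu, Jordan and Hinton (1995), with equal weights as in Sato and Ishii (2000) and a fixed bandwidth. Its EM step updates the experts as before and replaces $c_J$ by $\int x\,d\nu_J$, where
$$q_J=P_n\tau_J,\qquad d\nu_J=\tau_J\,dP_n/q_J.$$

We assess a fit by
$$\operatorname{Err}(\theta)=\mathrm{KL}(f_\theta,\varphi)+\int(\mu_\theta-\mu)^2d\kappa,\qquad \mathrm{KL}(f,\varphi)=P\log(\varphi/f).$$
For a fixed weight function $w\in W_2^\infty$, we also consider
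$$\operatorname{Rem}_w(\theta)=\int w(\mu_\theta-\mu)\,d\kappa-P_n[w(y-\mu)].$$
If this remainder is $o_P(n^{-1/2})$, then $\sqrt n\int w(\mu_\theta-\mu)d\kappa$ is asymptotically normal with variance $\int w^2\psi'(h)d\kappa$. That variance is the Cramér-Rao bound in the submodel $h+tw$ with $\kappa$ known, so the plug-in estimate is efficient.

### 2.4 Technical Definitions

**Definition 1** *(Gate Dispersion).*
$$D(\theta)=\min_{(x_J)\in\Omega^m}\int\Big\{\sum_Jg_J(x)\,|x-x_J|^2\Big\}^2d\kappa(x).$$

This quantity involves neither $h$ nor the experts. For the indicators of a fine partition, whose cells have diameter $O(m^{-1/s})$, it is $O(m^{-4/s})$.

**Definition 2** *(Expert Gap).*
$$\Gamma(\theta)=\sum_J\max_{a\in\mathcal H}P_n\big[\tau_J\,(y-\mu_J)(a-h_J)\big].$$

The gap is nonnegative. It vanishes at every local maximum and every EM fixed point, including those with experts on the boundary of $\mathcal H$.

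**Definition 3** *(Stable Point).* A parameter of the localized model is *stable* if all centers lie in $\Omega$ and, for every $J$,
$$\text{(S1) }\ \Gamma\le\frac1n,\qquad \text{(S2) }\ \Big|\int z_J\,d\nu_J\Big|\le\frac1n,\qquad \text{(S3) }\ \int(1-\tau_J)z_Jz_J^T\,d\nu_J\preceq\Big(1+\frac1n\Big)I.$$

If $c_J$ moves to $c_J+t\sigma e$ with $|e|=1$, the first two derivatives of $\tilde{\mathcal L}_n$ at $t=0$ are
$$q_J\int e^Tz_J\,d\nu_J\qquad\text{and}\qquad q_J\Big\{\int(1-\tau_J)(e^Tz_J)^2d\nu_J-1\Big\}.\tag{2}$$
At a local maximum the first vanishes, so $c_J$ is an average of the $X_i$, and the second is nonpositive. Hence every local maximum of $\tilde{\mathcal L}_n$ is stable.

## 3 Results and Conditions

Fix $A\ge1$ and $\epsilon\in(0,1]$.

**Condition 1** *(Scope of the HME Search).* The structure has $m\le n$ leaves, and all gating coefficients are at most $n^A$ in absolute value.

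**Condition 2** *(Design).* The measure $\kappa$ has a positive Lipschitz density $p$ on $\Omega$.

**Condition 3** *(Size of the Localized Model).* The bandwidth is $\sigma=n^{-1/(s+4)}$, and $n^{s/(s+4)+\epsilon}\le m\le n^A$.

Positive constants $c,C$ depend only on $s,A,B$ and the response family, and, for the localized model, on $\epsilon$ and $p$. All statements hold once $n$ exceeds such a constant.

The first theorem shows that stationarity in the experts can replace global maximization, provided the gates are fine.

**Theorem 1** *(Error Bound at Every Parameter Value). Put*
$$R_n(\theta)=D(\theta)+\frac{mL^2}{n}+\Gamma(\theta).$$
*With probability at least $1-C/n$, every structure and parameter satisfying Condition 1 obey*
$$\operatorname{Err}(\theta)\le CR_n(\theta).$$
*For normal experts, $D(\theta)$ may be replaced in this bound by the infimum of $\mathrm{KL}(f_{\theta^*},\varphi)$ over all $\theta^*$ with the same gates as $\theta$.*

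**Theorem 2** *(Efficiency). Fix $w\in W_2^\infty$. With probability at least $1-C/n$, every structure and parameter satisfying Condition 1 obey $|\operatorname{Rem}_w(\theta)|\le CR_n(\theta)$.*

**Corollary 1** *(Ordinary EM). Let $m\asymp(n/L^2)^{s/(s+4)}$. Suppose the gates range over a compact set that satisfies Condition 1 and on which $D=O(m^{-4/s})$. With probability at least $1-C/n$, from every starting value, all but $O(n^2L)$ of the EM iterates satisfy*
$$\operatorname{Err}+|\operatorname{Rem}_w|=O\big((L^2/n)^{4/(s+4)}\big).$$

Such sets exist. For example, the gate $g_J\propto\exp(-|kx-J|^2)$, $J\in\{1,\dots,k\}^s$, factors into $s$ logistic layers and has $D=O(k^{-4})$.

The next theorem is the main result. The centers are free, and nothing is assumed about where they end up.

**Theorem 3** *(Every Local Maximum Attains the Optimal Rate up to Logarithms). Assume Conditions 2 and 3, and fix $w\in W_2^\infty$. With probability at least $1-C/n$, every stable point, and in particular every local maximum of $\tilde{\mathcal L}_n$, satisfies*
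$$\operatorname{Err}(\theta)+|\operatorname{Rem}_w(\theta)|\le C\,n^{-4/(s+4)}(\log n)^{s+3}.$$

The exponent $4/(s+4)$ is minimax [Stone (1982)]. For $s\le3$ the bound is $o(n^{-1/2})$, so every choice of stable point gives an efficient estimate of $\int w\mu\,d\kappa$.

To find a stable point, repeat the following round.

1. Stop if $\theta$ is stable.
2. If (S3) fails for some $J$ in a unit direction $e$, replace $c_J$ by whichever of $c_J\pm n^{-A-4}\sigma e$ gives the larger $\tilde{\mathcal L}_n$.
3. Perform one EM step.

**Theorem 4** *(Computation). Assume Conditions 2 and 3. With probability at least $1-C/n$, this procedure stops within $Cn^{3A+11}$ rounds from every starting value in $\Omega^m\times\mathcal H^m$.*

Three remarks indicate the scope of these results.

(i) The dispersion cannot simply be deleted from Theorem 1. Constant gates, with all experts equal to the best single generalized linear fit, form an EM fixed point. Identical components likewise give a fixed point of the localized model, which is why (S3) is needed.

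(ii) The smallest $m$ allowed in Theorem 3 exceeds the usual choice for the global maximizer by a factor of about $n^\epsilon$. Any larger polynomial choice gives the same rate.

(iii) Theorem 3 concerns the one-layer gate (1) and the joint likelihood. We do not claim its conclusion for the conditional likelihood with unrestricted gates. In that case Theorem 1 locates any failure in the gates.

## 4 Proofs

The symbol $M(y)$ denotes a function $Ce^{C|y|}$, whose constants may change. All its moments are bounded uniformly in $x$, for each of the three families. We write $\mathrm E_\varphi$ for expectation over $y$ at fixed $x$.

### 4.1 A Direction of Ascent

Fix $x$. Let $\pi_t$ be the density with mean $t\in\psi([-B,B])$, and let $V(t)$ be its variance. Then $\varphi=\pi_\mu$ and
$$\dot\pi_t:=\partial_t\pi_t=(y-t)\pi_t/V(t).$$
Define
$$\Delta=\Big|\sum_Jg_J(\mu_J-\mu)\Big|+\sum_Jg_J(\mu_J-\mu)^2,$$
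omitting the second sum in the Bernoulli case. Define also
$$k=\mathrm E_\varphi\log\frac\varphi f,\qquad T_0=\frac1f\sum_Jg_J(\mu-\mu_J)\dot\pi_{\mu_J},\qquad U_0=\frac{V(\mu)}f\sum_Jg_J\dot\pi_{\mu_J}.$$

**Lemma 1.** *For any number of experts and any weights $g_J$,*

*(a) $|f/\varphi-1|+|T_0|+|U_0-(y-\mu)|\le\Delta M(y)$;*

*(b) $c\Delta^2\le k\le C\Delta^2$;*

*(c) $\mathrm E_\varphi T_0\ge c\Delta^2$.*

*Proof.* The ratio $\pi_t/\varphi$, its reciprocal and its first three $t$-derivatives are bounded by $M(y)$. Expand $\pi_t/\varphi$, $(\mu-t)\dot\pi_t/\varphi$ and $\dot\pi_t/\varphi$ to first order about $t=\mu$, and average with weights $g_J$. The remainders are at most $(t-\mu)^2M(y)$. They vanish in the Bernoulli case, where $\pi_t$ is affine in $t$. This gives (a).

Put $\ell=f/\varphi$. Then $k\le\mathrm E_\varphi(1/\ell-1)=\mathrm E_\varphi\{(\ell-1)^2/\ell\}\le C\Delta^2$. Next let
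$$p_1=y-\mu,\qquad p_2=(y-\mu)^2-V(\mu)-V'(\mu)(y-\mu).$$
Their means under $\pi_t$ are $t-\mu$ and $(1+V''/2)(t-\mu)^2$. Here $V''/2$ equals $0$, $0$ and $-1/N$ in the three families. Therefore
$$\Delta\le C\sum_{j=1}^2\Big|\int p_j\,(f-\varphi)\,d\lambda\Big|.\tag{3}$$
By the Cauchy-Schwarz inequality, the right side is at most $C\|\sqrt f-\sqrt\varphi\|_{L_2(\lambda)}\le C\sqrt k$. This proves (b).

For (c) we use the classical reversible generators of these laws [see Diaconis and Zabell (1991)]. In the normal case let
$$\mathcal Gu=u''-(y-\mu)u',\qquad \mathcal D(u,v)=\mathrm E_\varphi(u'v').$$
In the discrete cases let
$$\mathcal Gu(y)=a_+\{u(y+1)-u(y)\}+a_-\{u(y-1)-u(y)\},$$
$$\mathcal D(u,v)=\mathrm E_\varphi\big[a_+\{u(y+1)-u(y)\}\{v(y+1)-v(y)\}\big].$$
The rates $(a_+,a_-)$ are $(\mu,y)$ for the Poisson family and $((N-y)\mu/N,\ y(1-\mu/N))$ for the binomial family.

Integration or summation by parts gives $\mathrm E_\varphi(v\,\mathcal Gu)=-\mathcal D(u,v)$. The operator $\mathcal G$ maps $y^j$ to $-jy^j$ plus terms of lower degree. Thus the Hermite, Charlier or Krawtchouk polynomials form an eigenbasis with eigenvalues $0,-1,-2,\dots$, and
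$$\operatorname{Var}_\varphi u\le\mathcal D(u,u).$$

The ratio $\pi_t/\varphi$ is proportional to $\exp[y\{\psi^{-1}(t)-\psi^{-1}(\mu)\}]$. Substitution gives, in all three cases,
$$\mathcal G(\pi_t/\varphi)=(\mu-t)\,\dot\pi_t/\varphi.$$
Hence $T_0=\mathcal G\ell/\ell$. Using $(u-v)^2/(uv)\ge\log^2(u/v)$ in the discrete cases, we obtain
$$\mathrm E_\varphi T_0=-\mathcal D(\ell,1/\ell)\ge\mathcal D(\log\ell,\log\ell)\ge\mathrm E_\varphi W^2,\qquad W=\log\ell+k.$$
Finally, $e^{|W|}\le M(y)$, so
$$\Big|\int p_jf\,d\lambda\Big|=e^{-k}\big|\mathrm E_\varphi\{(e^W-1)p_j\}\big|\le C(\mathrm E_\varphi W^2)^{1/2}.$$
Together with (3), this proves (c). ∎

The direction behind $T_0$ is not affine in $x$, so the experts cannot follow it exactly. The next lemma gives an affine substitute that points into the interior of $\mathcal H$.

**Lemma 2.** *There is a constant $t_0>0$ with the following property. For every $a\in\mathcal H$ and $x_0\in\Omega$ there is an affine $v$ with $\|v\|_\infty\le C$, $\|a+t_0v\|_\infty\le B-c$ and*
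$$\Big|v-\frac{\mu-\psi(a)}{\psi'(a)}\Big|(x)\le C|x-x_0|^2+C|x-x_0|\,|\psi(a(x))-\mu(x)|.\tag{4}$$
*In the Bernoulli case the last term can be omitted.*

*Proof.* Suppose first that the family is not Bernoulli. Write $\{\mu-\psi(a)\}/\psi'(a)=\omega\,(h-a)$, where
$$\omega=\int_0^1\frac{\psi'(a+t(h-a))}{\psi'(a)}\,dt.$$
This function lies in $[c,C]$ and is uniformly Lipschitz. Let $h^*$ be the tangent plane of $h$ at $x_0$, so that $\|h^*\|_\infty\le1$. Take $v=\omega(x_0)(h^*-a)$. The difference in (4) equals
$$\omega(x_0)(h^*-h)+\{\omega(x_0)-\omega\}(h-a),$$
which has the required size. For small $t_0$, the function $a+t_0v$ is a convex combination of $a$ and $h^*$ with weight at least $c$ on $h^*$.

In the Bernoulli case, let $v$ be the tangent plane of $\{\mu-\psi(a)\}/\psi'(a)$ at $x_0$. Then (4) holds without its last term. Put $a_0=a(x_0)$, $\mu_0=\mu(x_0)$, $d=\psi(a_0)-\mu_0$ and $V=\mu_0(1-\mu_0)$. Differentiation gives
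$$\psi'(a_0)v(x)=-d-(d^2+V)\{a(x)-a_0\}+V\,\nabla h(x_0)^T(x-x_0).\tag{5}$$
We have $|\nabla h(x_0)^T(x-x_0)|\le1$, $V>0.19$, $(1-\mu_0)^2>0.07$ and $d^2+V\le1$.

Suppose $a(x)\ge B-0.01$. If $a(x)-a_0\ge2$, then (5) is at most $-d-2d^2-V\le1/8-V<-0.06$. Otherwise $a_0>3.9$, and
$$d-V=(1-\mu_0)^2-\{1-\psi(a_0)\}>0.04.$$
The middle term of (5) is at most $0.01$, so (5) is below $-0.03$. In both cases $v(x)\le-c$. By symmetry, $v(x)\ge c$ when $a(x)\le-B+0.01$. Since $v$ is bounded, a small $t_0$ gives the assertion. ∎

### 4.2 From Stationarity to Accuracy

Let $\mathcal T(\theta)$ be the set of scores $\sum_J\tau_J(y-\mu_J)v_J$ with $v_J$ affine and $\|v_J\|_\infty\le C_1$. The constant $C_1$ is chosen large enough to include all directions used below.

**Lemma 3.** *Let the gates be arbitrary, and let $\delta>0$. Suppose that*
$$|(P_n-P)T|\le C\{(\delta\,PT^2)^{1/2}+\delta\}\tag{6}$$
*for every $T$ in $\mathcal T(\theta)$ and in $\mathcal T(\theta)-w(y-\mu)$. Then, with $R=D+\delta+\Gamma$,*
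$$\operatorname{Err}(\theta)+|\operatorname{Rem}_w(\theta)|\le CR.$$
*For normal experts, the bound on $\operatorname{Err}$ also holds with $D$ replaced by $\mathrm{KL}(f_{\theta^*},\varphi)$, for any $\theta^*$ with the same gates.*

*Proof.* Choose points $x_J$ attaining $D$. Put $\rho^2=\sum_Jg_J|x-x_J|^2$ and $Z=\int\Delta^2d\kappa$, so that $D=\int\rho^4d\kappa$. Apply Lemma 2 to $(h_J,x_J)$ to obtain $v_J$, and write
$$T=\sum_J\tau_J(y-\mu_J)v_J=T_0+T_1.$$
Since $\tau_J\le g_JM(y)$, inequality (4) and the Cauchy-Schwarz inequality give
$$|T_1|\le(\rho^2+\rho\sqrt\Delta)\,M(y).\tag{7}$$
Both $T_0$ and $T_1$ have mean zero under $f$, so $\mathrm E_\varphi T_j=\int(\varphi-f)T_j\,d\lambda$. Lemma 1(a) therefore gives
$$|\mathrm E_\varphi T_0|\le C\Delta^2,\qquad |\mathrm E_\varphi T_1|\le C\Delta(\rho^2+\rho\sqrt\Delta).$$
By Lemma 1(a), Lemma 1(c) and Young's inequality,
$$PT\ge cZ-CD,\qquad |PT|+PT^2\le C(Z+D).\tag{8}$$
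On the other hand, $h_J+t_0v_J\in\mathcal H$, so $P_nT\le\Gamma/t_0$. Combining this with (6) and (8) gives
$$cZ\le CR+C\{\delta(Z+D)\}^{1/2}.$$
Thus $Z\le CR$, and Lemma 1(b) gives $\operatorname{Err}\le CR$. It also follows that $|P_nT|\le CR$.

To bound the remainder, let $w_J$ be the tangent plane of $w\psi'(h)/\psi'(h_J)$ at $x_J$. Put
$$U=\sum_J\tau_J(y-\mu_J)w_J,\qquad U'=U-w(y-\mu).$$
Then $|U-wU_0|\le\rho^2M(y)$, and so $|U'|\le(\Delta+\rho^2)M(y)$. By (6), $|(P_n-P)U'|\le CR$. Since $U$ has mean zero under $f$,
$$\mathrm E_\varphi U'=\mathrm E_\varphi U=\int(\varphi-f)U\,d\lambda=w(\mu-\mu_\theta)+O\{\Delta(\Delta+\rho^2)\}.$$
Consequently $P_nU=-\operatorname{Rem}_w+O(R)$. The margin in Lemma 2 ensures that $h_J+t_0v_J\pm t_1w_J\in\mathcal H$ for a constant $t_1>0$. Hence
$$t_1|P_nU|\le\Gamma+t_0|P_nT|\le CR,$$
which proves the bound on $\operatorname{Rem}_w$.

For the last assertion take $v_J=h_J^*-h_J$, where $h_J^*$ are the experts of $\theta^*$. Let $\Delta^*$ be the value of $\Delta$ at $\theta^*$. Now $T_1=f^{-1}\sum_Jg_J\dot\pi_{\mu_J}(h_J^*-h)$, and
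$$|\dot\pi_{\mu_J}/\varphi-(y-\mu)|\le|\mu_J-\mu|\,M(y).$$
Thus (7) holds with $\Delta^*$ in place of $\rho^2$. The same argument applies, and $\int(\Delta^*)^2d\kappa\le C\,\mathrm{KL}(f_{\theta^*},\varphi)$ by Lemma 1(b). ∎

**Lemma 4.** *Let $\mathcal T$ be a class of functions bounded by $C(L+|y|)$. Suppose it has an $n^{-1}$-net of size $e^H$, with $H\ge L$, in the supremum norm on $\Omega\times[-L,L]$. Then, with probability at least $1-Cn^{-3}$, inequality (6) holds throughout $\mathcal T$ with $\delta=HL/n$.*

*Proof.* All exponential moments of $Y$ are bounded. Truncation to $|y|\le L$ therefore changes expectations by $O(1/n)$, and it changes no observation except with probability $O(n^{-3})$. Doubling the radius, we may take the net inside $\mathcal T$. Apply Bernstein's inequality to each truncated net point, with failure probability $2e^{-H-3L}$, and take a union bound. Passing from the net to $\mathcal T$ changes means and $L_2$ norms by $O(1/n)$. ∎

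*Proof of Theorems 1 and 2.* There are at most $C^m$ tree shapes with $m$ leaves. For each shape, the scores in $\bigcup_\theta\mathcal T(\theta)$ depend on $O(m)$ parameters of size $O(n^A)$. On $|y|\le L$ they are Lipschitz in these parameters with constant $n^C$. Lemma 4 applies with $H=CmL$, both to this class and to its translate by $-w(y-\mu)$. Take a union bound over $m\le n$ and apply Lemma 3. ∎

*Proof of Corollary 1.* Let $\iota$ be the increase of $\mathcal L_n$ in an EM step from $\theta$. It is at least the increase in the expert part of the M-step objective. Moving each $h_J$ a fraction $t\in(0,1]$ toward the maximizer in Definition 2 shows that
$$\iota\ge t\,\Gamma(\theta)-Ct^2.\tag{9}$$
When $\max|Y_i|\le L$, the range of $\mathcal L_n$ has length $O(L)$. Hence all but $O(n^2L)$ steps have $\iota\le n^{-2}$. At these steps, (9) with $t=1/n$ gives $\Gamma\le C/n$. Apply Theorems 1 and 2. ∎

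### 4.3 Sampling Bounds for the Localized Gate

From now on Conditions 2 and 3 are in force. Fix $M_0(y)=Ce^{2B|y|}\ge1$ such that $g_J/M_0\le\tau_J\le g_JM_0$. The entropy of a distribution on $m$ points is at most $\log m$. Hence
$$\sum_Jg_J|z_J|^2\le2\log\frac mS,\qquad \sum_J\tau_J|z_J|^2\le2\log\frac{mM_0}S.\tag{10}$$
Each $\log g_J$ is concave on $\mathbb R^s$. Since $\sigma\nabla\log S=-\sum_Jg_Jz_J$ and $S\ge e^{-|z_J|^2/2}$, we also have
$$\sigma|\nabla\log g_J|\le C(\sqrt L+|z_J|).\tag{11}$$

The next bound does not grow with the number of parameters. Its use of polynomial approximation follows the treatment of normal mixtures by Ghosal and van der Vaart (2001).

**Lemma 5.** *Let $Q\subset\Omega$ be a cube of side at most $\sigma$. Consider the functions $\sum_J\tau_J\phi_J$, over all $\theta$ with $S\ge1$ on $Q$. Here $\phi_J$ is $1$, a coordinate of $z_J$, $|z_J|^2$, or $(y-\mu_J)v_J$ with $v_J$ affine and $\|v_J\|_\infty\le C_1$. On $Q\times[-L,L]$ these functions have an $n^{-1}$-net of size $\exp(CL^{s+2})$.*

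*Proof.* Each function is the ratio of $\sum_Je^{-|z_J|^2/2}\pi(h_J,y)\phi_J$ to $Sf$. Both are at most $n^C$ in absolute value, and $Sf\ge n^{-C}$.

Fix any $C_2$. Terms whose center is farther than $C'\sigma\sqrt L$ from $Q$ are below $n^{-C_2}$, if $C'$ is large. In every other term, the exponent $-|z_J|^2/2+h_Jy$ is a quadratic polynomial in $(x,y)$ of size $O(L)$. Truncate its exponential series after $O(L)$ terms. Replace $e^{-b(h_J)}$ and $\mu_J$ by Taylor polynomials of sufficiently high fixed degree, which is possible because $\sigma$ is a negative power of $n$. The error in each term is then at most $n^{-C_2}$.

The numerator and denominator thus lie within $n^{A-C_2}$ of a ball of radius $n^C$ in a polynomial space of dimension $O(L^{s+1})$. Cover this ball at precision $n^{-C_2}$, with $C_2$ large. ∎

Partition $\Omega$ into congruent cubes, called *cells*, with side between $\sigma/(2L)$ and $\sigma/L$. With probability at least $1-C/n$, the following three statements hold.

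**(E1)** $\max_i|Y_i|\le CL/\log L$. In particular $\tau_J/g_J=n^{o(1)}$ at every observation, uniformly in $\theta$ and $J$.

**(E2)** Every cell $Q$ satisfies $P_n(1_Q/M_0)\ge c|Q|$ and $P_n(1_QM_0)\le C|Q|$.

**(E3)** If $S\ge1$ on a cell $Q$, and $\phi(z)$ is $1$, a coordinate of $z$, or $|z|^2$, then
$$\Big|(P_n-P)\Big[1_Q\sum_J\tau_J\phi(z_J)\Big]\Big|\le\frac{\sigma|Q|}L.$$

Indeed, (E1) follows from the normal and Poisson tail bounds. For (E2), note that $n|Q|\asymp\sigma^{-4}L^{-s}$, and apply Bernstein's inequality after truncating as in (E1). For (E3), inequality (10) and Lemmas 4 and 5 bound the left side by $\sigma^2L^C|Q|$. There are fewer than $n$ cells, so a union bound applies.

Write $\mathbb B(x,r)$ for a Euclidean ball. By (E2), $P_n\mathbb B(x,r)\asymp r^s$ for $x\in\Omega$ and $\sigma/2\le r\le C$. By (11), for each fixed $C_0$,
$$g_J=n^{o(1)}/S(c_J)\quad\text{on }\{|z_J|\le C_0\}.\tag{12}$$
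Since $S\le m$, it follows that
$$q_J\ge n^{-A-1}\quad\text{whenever }c_J\in\Omega.\tag{13}$$

### 4.4 Stable Gates Cover the Predictor Space

**Lemma 6.** *Under (E1)–(E3), every stable point satisfies $S\ge1$ on $\Omega$.*

*Proof.* Put $a=\epsilon/8$ and $\eta=n^{-a/2}$. Call $J$ *crowded* if $S(c_J)\ge n^a$. Define
$$\mathcal U=\{x\in\Omega:S(x)\ge n^{2a}\},\qquad \Sigma_J=\int z_Jz_J^T\,d\nu_J.$$
Fix $K$ with $K^2=2A+20$. We shall prove that $\mathcal U=\Omega$.

*Step 1: a crowded expert has $\tau_J\le\eta$ at every observation.*

Jensen's inequality, (S2) and (12) give
$$\int\log(1/g_J)\,d\nu_J\ge aL-o(L).$$
By (E1) and (13), the observations with $g_J<n^{-A-2}$ contribute $o(1)$ to this integral. Therefore the set $\{g_J\le n^{-a/2}\}$ has $\nu_J$-measure at least $c$. On this set $\tau_J\le1/2$, so by (S3) the integral of $|z_J|^2$ over it is at most $4s$. Markov's inequality gives $\nu_J\{|z_J|\le C_0\}\ge c/2$ for a constant $C_0$. By (12),
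$$q_J\le n^{o(1)}\sigma^s/S(c_J).$$

Now take any $x\in\Omega$. Each point of $\mathbb B((x+c_J)/2,\sigma/2)$ is the midpoint of $x$ and a point of $\mathbb B(c_J,\sigma)$. Log-concavity and (12) then give
$$q_J\ge n^{-o(1)}\sigma^s\{g_J(x)/S(c_J)\}^{1/2}.$$
Comparing the two bounds gives $g_J(x)\le n^{-a+o(1)}$, and the claim follows from (E1).

For crowded $J$, condition (S3) now implies
$$\Sigma_J\preceq(1+3\eta)I.\tag{14}$$
At least half of $\nu_J$ therefore lies within distance $C\sigma$ of $c_J$. Since $\sum_J\tau_J=1$, for $x\in\Omega$ and $r\ge\sigma$ we obtain
$$\sum_{J\text{ crowded},\ c_J\in\mathbb B(x,r)}q_J\le Cr^s.\tag{15}$$

*Step 2: $\sigma|\nabla\log S|\le C\log L$ on $\mathcal U$.*

For crowded $J$, let $\mathcal R_J$ be the box formed by the cells that meet $\{\|z_J\|_\infty\le L\}$. By (11), $g_J$ varies by a bounded factor on each of these cells. Thus (E2) and (14) give
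$$\int_{\mathcal R_J}g_J\,dx\ge cq_J,\qquad \int_{\mathcal R_J}g_J(1+|z_J|^2)\,dx\le Cq_J.$$
The probability measure proportional to $1_{\mathcal R_J}g_J\,dx$ is log-concave. By the lemma of Borell (1974), a log-concave vector $z$ with $\mathrm E|z|\le C$ satisfies $\mathrm Ee^{c|z|}\le2$, for some $c>0$ depending only on $C$. Using the bounded variation on each cell once more, we get
$$g_J\,e^{c|z_J|}\le Cq_J(L/\sigma)^s\quad\text{on }\mathcal R_J.$$

Let $x\in\mathcal U$, and split $\sum_Jg_Je^{c|z_J|}$ into three parts.

- The terms with $|z_J|>K\sqrt L$ total at most $1$.
- The remaining crowded terms total at most $CL^{3s/2}$, by (15).
- A set of diameter $\sigma$ contains at most $Cn^a$ uncrowded centers. The uncrowded terms therefore total at most $Cn^a/S(x)\le1$.

Jensen's inequality gives $\sum_Jg_J|z_J|\le C\log L$, which proves the claim.

*Step 3: the matrices $\Sigma_J$ are close to $I$ on average.*

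Put $r_0=\sigma L^{0.9}$. In this step and the next, suppose that $r\ge r_0$ and $\mathbb B(x_0,3r)\subset\mathcal U$. Then $r\le1$ and $\sigma\sqrt L/r\le L^{-0.4}$. We use two preliminary facts.

First, suppose that $|z_J(x)|\ge K\sqrt L$ and that one of $x,c_J$ lies in $\mathbb B(x_0,2r)$. Then $g_J(x)\le n^{-A-10}$. If $x$ lies in that ball, this follows from $S(x)\ge1$. If $c_J$ does, it holds on the sphere $|z_J|=K\sqrt L$, and it extends outward by log-concavity because $g_J(c_J)\ge n^{-A}$. Such pairs contribute $O(n^{-5})$ to the empirical sums below and are ignored. All other contributing pairs have $|z_J|<K\sqrt L$ and $c_J\in\mathbb B(x_0,3r)$, so (14) and (15) apply to them.

Second, let $\zeta$ be supported in $\mathbb B(x_0,2r)$, bounded by $G$, and Lipschitz with constant $G/r$. Let $\phi$ be as in (E3), of degree $j$. Replacing $\zeta$ by a constant on each cell and using (E3) and (10) gives
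$$\Big|(P_n-P)\Big[\zeta\sum_J\tau_J\phi(z_J)\Big]\Big|\le CG\,r^{s-1}\sigma L^{j/2-1}.\tag{16}$$

Put $\bar z=\sum_J\tau_Jz_J$ and $\mathbf m(x)=\mathrm E_\varphi\bar z$. By (10), $|\mathbf m|\le C\sqrt L$ on $\mathcal U$. We have
$$\sigma\nabla_x\log\tau_J=\bar z-z_J+O\{\sigma(1+|y|)\},\qquad \nabla_x\log\varphi=O(1+|y|).$$
Hence, on $\mathcal U$,
$$\mathrm E_\varphi\sum_J\tau_J(|z_J|^2-s)=\mathrm E_\varphi|\bar z|^2-\sigma\operatorname{div}\mathbf m+O(\sigma\sqrt L).\tag{17}$$

Take a smooth $\chi$ with values in $[0,1]$ that equals $1$ on $\mathbb B(x_0,r)$, is supported in $\mathbb B(x_0,2r)$, and has $|\nabla\chi|\le C/r$. Replace $(\chi/p)(c_J)$ by $(\chi/p)(x)$, and then replace $P_n$ by $P$ using (16). This gives
$$\sum_J\frac{\chi(c_J)}{p(c_J)}\,q_J(\operatorname{tr}\Sigma_J-s)=\int\chi\,\mathrm E_\varphi\sum_J\tau_J(|z_J|^2-s)\,dx+O(r^sL^{-0.4}).$$
By (17) and integration by parts, the right side is at least $-Cr^sL^{-0.4}$. Inequality (14) implies $\|\Sigma_J-I\|\le s-\operatorname{tr}\Sigma_J+6s\eta$. Therefore
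$$\sum_{c_J\in\mathbb B(x_0,r)}q_J\|\Sigma_J-I\|\le Cr^sL^{-0.4}.\tag{18}$$

*Step 4: balance of forces.*

Let
$$u(x)=\mathrm E_\varphi\log(Sf/\varphi)=\log S(x)-k(x).$$
Then $u=\log S+O(1)$. Also $\nabla u=-\mathbf m/\sigma+O(1)$, because $\int\nabla_x\varphi\,d\lambda=0$ and $|\log(f/\varphi)|\le C(1+|y|)$.

Let $\xi$ be a smooth vector field supported in $\mathbb B(x_0,r)$, with $|\nabla^j\xi|\le Cr^{1-s-j}$ for $j=0,1,2$. Put $\varepsilon_r=L^{-0.4}+r$. We claim that
$$\Big|\int u\operatorname{div}\xi\,dx\Big|\le C\varepsilon_r.\tag{19}$$
Set $\zeta=\xi/p$. Integration by parts, (16) and (S2) give
$$\int u\operatorname{div}\xi\,dx=\frac1\sigma P(\bar z^T\zeta)+O(r)=\frac1\sigma\sum_Jq_J\int z_J^T\{\zeta(x)-\zeta(c_J)\}\,d\nu_J+O(\varepsilon_r).$$
Since $1/p$ is Lipschitz,
$$\zeta(x)-\zeta(c_J)=\frac{\sigma\,\nabla\xi(c_J)z_J}{p(c_J)}+O\big(\sigma^2|z_J|^2r^{-1-s}+\sigma|z_J|r^{1-s}\big).$$
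By (14), (15) and $|z_J|<K\sqrt L$, the remainder contributes $O(\varepsilon_r)$. The main term is
$$\sum_J\frac{q_J}{p(c_J)}\operatorname{tr}\{\nabla\xi(c_J)\Sigma_J\}.$$
Replace $\Sigma_J$ by $I$ using (18), then $c_J$ by $x$, and then $P_n$ by $P$ using (16). Each replacement costs $O(L^{-0.4})$. What remains is $\int\operatorname{div}\xi\,dx=0$. This proves (19).

*Step 5: continuation.*

By the pigeonhole principle, some $x^*\in\Omega$ has $S(x^*)\ge cm\sigma^s\ge n^{4a}$. Suppose that $\mathcal U\ne\Omega$. Among the points of $\Omega$ with $S=n^{2a}$, let $x_1$ be nearest to $x^*$ in the supremum norm, at distance $d$. The box
$$\mathcal B=\{x\in\Omega:\|x-x^*\|_\infty\le d\}$$
lies in $\mathcal U$. It contains the ball of radius $d/2$ about its own center $o$. Step 2 gives $d\ge c\sigma L/\log L>6r_0$.

Let $\beta_1$ be a fixed smooth probability density on the unit ball, rescaled to $\mathbb B(o,d/6)$. For $x\in\mathcal B$ and $0<t\le1$, contract it toward $x$:
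$$\beta_t(x')=t^{-s}\beta_1\big(x+(x'-x)/t\big).$$
This density is supported in a ball of radius $r=td/6$. By convexity, the concentric ball of radius $3r$ lies in $\mathcal B$. Moreover
$$t\,\partial_t\beta_t=-\operatorname{div}\{(x'-x)\beta_t\},$$
and the field $(x'-x)\beta_t$ satisfies the derivative bounds of Step 4. For $t\ge t_*=6r_0/d$, inequality (19) gives
$$\Big|\frac d{dt}\int u\,\beta_t\Big|\le C\Big(\frac{L^{-0.4}}t+1\Big).$$
Since $\log(1/t_*)=O(L)$, integration gives $\int u\beta_{t_*}=\int u\beta_1+O(L^{0.6})$. The density $\beta_{t_*}$ is supported within distance $Cr_0$ of $x$, so Step 2 gives
$$\int u\,\beta_{t_*}=\log S(x)+O(L^{0.9}\log L).$$
Thus $\log S=\int u\beta_1+o(L)$ uniformly on $\mathcal B$. This contradicts $\log S(x^*)-\log S(x_1)\ge2aL$. ∎

### 4.5 Proofs of Theorems 3 and 4

*Proof of Theorem 3.* Partition $\Omega$ into $O(\sigma^{-s})$ cubes of side at most $\sigma$. By Lemma 5, the union of $\mathcal T(\theta)$ over all $\theta$ with $S\ge1$ on $\Omega$ satisfies Lemma 4 with $H=C\sigma^{-s}L^{s+2}$. So does its translate by $-w(y-\mu)$. Hence (6) holds with $\delta=C\sigma^4L^{s+3}$, except with probability $O(n^{-3})$.

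By Lemma 6, every stable point has $S\ge1$ on $\Omega$. Taking $x_J=c_J$ and using (10) gives $D\le C\sigma^4L^2$. Also $\Gamma\le1/n$. Lemma 3 completes the proof. ∎

*Proof of Theorem 4.* Work under (E1) and (E2). An EM step never decreases $\tilde{\mathcal L}_n$, and it places all centers in $\Omega$. At the start of each round, therefore, (13) holds and $|\tilde{\mathcal L}_n|\le Cn$.

Suppose (S3) fails. The second derivative in (2) is then at least $n^{-A-2}$. The third derivative is at most $C\sigma^{-3}\le n$ in absolute value for $|t|\le1$. The better of the moves $t=\pm n^{-A-4}$ consequently gains at least $n^{-3A-10}/3$.

Suppose instead that (S3) holds for all $J$. If (S2) fails, updating that center gains at least
$$\tfrac12\,q_J\Big|\int z_J\,d\nu_J\Big|^2\ge\tfrac12\,n^{-A-3}$$
in the M-step objective, and hence in $\tilde{\mathcal L}_n$. If (S1) fails, (9) applies equally to $\tilde{\mathcal L}_n$ and gives a gain of at least $cn^{-2}$.

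Every round that does not stop thus gains at least $n^{-3A-10}/3$, and the bound follows. ∎

## 5 Conclusions

For smooth normal, Poisson and binomial regression, the statistical justification of mixtures-of-experts does not require a global maximizer. In any HME, stationarity in the experts reduces the error to the gate dispersion and a sampling term. In the localized model, local maximality controls the dispersion as well.

The results differ from those of Jiang and Tanner (1998, 1999) and Mendes and Jiang (2012) in three respects. (i) They hold simultaneously at all points satisfying explicit local conditions. (ii) They give efficiency without identifiability. (iii) For the localized model, they come with an algorithm that works from every start. Compared with Chen et al. (2024) and Xu et al. (2024), they allow a nonparametric target, trained gates, discrete responses and a growing number of experts.

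The logarithmic factors and the iteration bound have not been optimized. The proofs use all exponential moments of the response, so they do not cover gamma experts. It remains open whether the conditional likelihood alone makes the gates fine when EM is started from nearly constant random gates.
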